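# Verifying Each Label-Invariant Distribution Property at Nearly Its Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrusted analyst asserts that an unknown distribution over $[N]$ is close to having some property. How many samples does it take to check the assertion, and how many to prove it? For label-invariant properties, Herman and Rothblum (FOCS 2023) gave a 2-message interactive proof with an $\widetilde O(\sqrt N)$ verifier and an $\widetilde O(N)$ prover. These sample bounds are nearly tight for the hardest properties, but can be exponentially too large for others.

We give one 2-message protocol that is nearly optimal for *each* label-invariant property. Suppose the property has any tolerant interactive proof with $s$ verifier samples and $t$ prover samples, using unlimited communication, rounds and time. Then, after widening the proximity gap by an arbitrarily small constant, our protocol verifies it with $O(s)+\mathsf{polylog}(N)$ verifier samples, $s\cdot\mathsf{polylog}(N)$ communication and $O((s+t)\log^3N)$ prover samples. Soundness is statistical.

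Consequently, every label-invariant property can be verified with about the square root of its tolerant testing complexity. In the worst case the verifier draws $O(\sqrt N/\rho^2)$ samples for any gap $\rho\ge N^{-1/4}\log^3N$, which is optimal up to a constant factor.

## 1 Introduction

How much data is needed to check somebody else's statistical analysis? Chiesa and Gur [CG18] formalized this question with interactive proofs. A verifier samples from an unknown distribution $D$ over $[N]$ and talks to an untrusted prover. It should accept if $D$ is $\varepsilon_c$-close to a property $\mathcal P$ in total variation distance, and reject if $D$ is $\varepsilon_f$-far. We call this task *$(\varepsilon_c,\varepsilon_f)$-verification* and write $\rho=\varepsilon_f-\varepsilon_c$.

A property is *label-invariant* if it is closed under permutations of the domain. Herman and Rothblum [HR22, HR23] showed that all such properties can be verified with $\widetilde O(\sqrt N)\cdot\mathsf{poly}(1/\rho)$ samples and communication. In [HR23] the honest prover runs in quasi-linear time.

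Verifying uniformity requires $\Omega(\sqrt N)$ samples [CG18], but that says little about other properties. Being far from uniform, for instance, can be verified with a constant number of samples [CPS+25]. This leads to our question:

*What is the cost of proving and verifying a given label-invariant property? Can one protocol with short messages attain it for all of them?*

### 1.1 This Work: Proofs That Match the Property

Our protocol competes with every proof system for the given property, on the sample complexities of both parties at once. Throughout, $\widetilde O$ hides factors polylogarithmic in $N$ and in the inverse accuracy parameters.

**Theorem 1.1 (Main result).** *There is an absolute constant $C$ such that the following holds. Let $\mathcal P$ be label-invariant and let $0<\eta<\rho/2$. Suppose $(\varepsilon_c+\eta,\varepsilon_f-\eta)$-verification of $\mathcal P$ has some interactive proof with $s\ge1$ verifier samples and $t\le\infty$ honest-prover samples. Put*

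$$K=\min\left\{N,\left\lceil C\left(\frac{(s+t)\log^2N}{\eta}+\frac1{\eta^2}\right)\right\rceil\right\},\qquad S=\frac{\min\{s,\sqrt K\}}{\eta^2}+\frac{\log^6N}{\eta^4}.$$

*Then there is a 2-message interactive proof with the following guarantees.*

- *Completeness: if $D$ is $\varepsilon_c$-close to $\mathcal P$, the honest prover is accepted with probability at least $0.9$.*
- *Soundness: if $D$ is $\varepsilon_f$-far from $\mathcal P$, every prover is rejected with probability at least $0.9$.*
- *Verifier: it draws $O(S)$ samples, and the communication is $\widetilde O(S)$.*
- *Prover: the honest prover draws $O(K\log N/\eta^2)$ samples.*
- *Running times: suppose $\mathcal P$ satisfies the decision condition of [HR23]. With $\mathsf{poly}(\log N,1/\eta)$ extra communication, the verifier runs in time $\widetilde O(S)+\mathsf{poly}(\log N,1/\eta)$. The honest prover runs in time $\widetilde O(K/\eta^2+1/\eta^4)$, plus a search for a short witness that uses no samples. In a variant with the same verifier costs, the honest prover draws $O(N\log N/\eta^2)$ samples and runs in total time $\widetilde O(N)\cdot\mathsf{poly}(1/\eta)$.*

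The protocol never runs the assumed proof system. It needs only the numbers $s$ and $t$. The proof also characterizes the achievable pairs $(s,t)$, up to the losses above, by a majorization condition (Definition 6.4).

**The decision condition.** The computational assumption is the one in the main theorem of [HR23]; see Definition 3.3. It is used only for running times.

**Applications.** The first consequence sharpens the worst-case bounds of [HR23].

**Corollary 1.2 (Worst case).** *Every label-invariant property has a 2-message proof system with $O(\sqrt N/\rho^2+\log^6N/\rho^4)$ verifier samples, $\widetilde O(\sqrt N/\rho^2+1/\rho^4)$ communication and $O(N\log N/\rho^2)$ prover samples. Under the decision condition, the verifier's time and the communication are $\widetilde O(\sqrt N/\rho^2)+\mathsf{poly}(\log N,1/\rho)$, and the prover's time is $\widetilde O(N)\cdot\mathsf{poly}(1/\rho)$.*

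For $\rho\ge N^{-1/4}\log^3N$, the verifier draws $O(\sqrt N/\rho^2)$ samples. This matches the $\Omega(\sqrt N/\rho^2)$ lower bound for verifying uniformity [Pan08, CG18].

Herman and Rothblum obtain a nearly quadratic saving over testing for properties whose testing complexity is nearly $N$. A tester is a proof system with $t=0$, so Theorem 1.1 gives such a saving at every level of tolerant testing complexity.

**Corollary 1.3 (Square-root law).** *Suppose $m$ samples suffice, with no prover, to distinguish $(\varepsilon_c+\eta)$-close from $(\varepsilon_f-\eta)$-far for a label-invariant property. Then $(\varepsilon_c,\varepsilon_f)$-verification has a 2-message proof system with $\widetilde O(\sqrt m)\cdot\mathsf{poly}(1/\eta)$ verifier samples and communication, and $\widetilde O(m)\cdot\mathsf{poly}(1/\eta)$ prover samples.*

Section 6.3 derives the following examples.

| Property | Verifier samples | Prover samples |
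|---|---|---|
| Support size at most $k$ | $O(\log^6N/\rho^4)$ | $O(k\log N/\rho^2)$ |
| Closed upward under majorization (e.g., entropy at most $h$) | $O(\log^6N/\rho^4)$ | $O(N\log N/\rho^2)$ |
| Min-entropy at least $\log k$ | $O(\sqrt k/\rho^2+\log^6N/\rho^4)$ | $O(k\log N/\rho^2)$ |
| Uniform on some $k$ elements | $O(\sqrt k/\rho^2+\log^6N/\rho^4)$ | $O(k\log N/\rho^2)$ |

**On the sense of optimality.** The benchmark in Theorem 1.1 has a slightly narrower gap than the problem we solve. We do not know whether this slack can be removed. The additive term means that we do not match constant-sample verifiers exactly. When $K<N$, the time for the witness search depends on the property. The prover's bound involves $s+t$ rather than $t$, but if $t\le s$ then $2s$ samples suffice with no prover at all.

**Comparison to known results.** To our knowledge, [HR23] is the best previous statistically sound protocol with sublinear communication for all label-invariant properties. Its bounds do not depend on the property. Chiesa and Gur achieve $O(\sqrt N/\rho^2)$ samples with quasi-linear communication. The argument system of [HR25a] covers general properties at cost $\widetilde O(\sqrt N/\rho^2)$, but relies on cryptography and is only computationally sound.

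Verifiers below $\sqrt N$ were known for particular tasks, notably farness [CPS+25, GHR25]. Canonne et al. [CPS+25] ask which other tasks allow constantly many samples. For label-invariant properties, our characterization answers the polylogarithmic version of that question, up to the slack.

### 1.2 Further Related Work

Public-coin protocols appear in [Her24], and protocols for general properties in [HR24]. The prover's sample complexity is studied in [GR25, GHR25, HR25b]. In particular, [HR25b] shows that proving can be much harder than testing. This is consistent with Corollary 1.3, whose benchmark is a *tolerant* tester.

Theorem 1.1 is an interactive counterpart of Valiant's canonical tester [Val11]. Lemma 7.5 is a quantitative form of his low-frequency blindness theorem, proved by the moment-matching method as used in [WY16]. We claim no novelty for that method.

## 2 Technical Overview

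### 2.1 The Protocol Behind Theorem 1.1

The prover announces the sorted list $p$ of probabilities, rounded so that it has a short description. The verifier checks it using two kinds of one-sided bounds.

**Test 1: $D$ is at least as concentrated as claimed.** For every $k$, the prover certifies a lower bound on the mass of the $k$ heaviest elements. Given a hash of a sample, it must name a few candidates that include the sample. Random decoy hashes reveal how many candidates it tends to name. The cost is polylogarithmic in $N$.

**Test 2: $D$ is not more concentrated than claimed.** For a parameter $M$, the prover certifies an upper bound on the single number

$$\Phi(D)=\sum_xD(x)\ln(1+MD(x)).$$

This takes about $\sqrt M$ samples. Since $\Phi$ is strictly convex, concentrating the mass increases it. The two bounds together force the $M$ largest probabilities to be close to the announced ones.

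**Why no proof system does much better.** A cheating prover can still pass off a distribution whose probabilities below $1/M$ are more concentrated than claimed. But then the claimed light part is an average of rearrangements of the true one. A verifier with far fewer than $\sqrt M$ samples sees no collisions there, and can be fooled in *any* protocol. Similarly, two parties with far fewer than $K$ samples between them learn essentially nothing about probabilities below $1/K$. So the existence of a proof system implies that whatever our tests miss is irrelevant to the property.

### 2.2 Comparison with the [HR23] Protocol

Tagging samples with probabilities, checking tags by collisions, hiding uniform decoys and concluding by convexity all come from [HR22, HR23]. Their decoys are domain elements, which ties the cost to $N$. Ours are hash values, building on the set-size upper bound protocol of [For87, AH91].

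We also replace their per-bucket collision tests by one tangent-line score, in the manner of a proper scoring rule [Sav71]. This removes the logarithmic factors from the leading term, and heavy elements need no separate treatment. The optimality proof builds on the simulation argument of [CG18].

### 2.3 Organization of the Paper

Section 3 fixes notation. Sections 4 and 5 give the two sub-protocols, and Section 6 combines them. Section 7 proves optimality and completes the proof of Theorem 1.1.

## 3 Preliminaries

### 3.1 Sorted Vectors

We assume $N\ge2$, and $\log$ is to base 2. For a nonnegative vector $v$, write $v(x)$ for its entry at $x$ and $v_i$ for its $i$-th largest entry. Define

$$L_v(k)=\sum_{i\le k}v_i,\qquad d_k(u,v)=\sum_{i\le k}|u_i-v_i|,\qquad d=d_N.$$

Each $d_k$ satisfies the triangle inequality, and $|L_u(k)-L_v(k)|\le d_k(u,v)$. A distribution has $D_i\le1/i$.

We say that $v$ *majorizes* $u$ if they have equal sums and $L_v\ge L_u$. By the Hardy–Littlewood–Pólya theorem [HLP52], $u=Av$ then holds for some doubly stochastic matrix $A$.

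Let $\mathrm{dist}(D)$ be the total variation distance from $D$ to $\mathcal P$. We may take $\mathcal P$ to be closed.

**Claim 3.1.** *Let $n_v(z)=|\{x:v(x)>z\}|$.*

1. $d(u,v)=\int_0^\infty|n_u(z)-n_v(z)|\,dz\le\|u-v\|_1$.
2. $d_k(u,v)\le\sum_{x\in X}|u(x)-v(x)|$ *for some set $X$ of size at most $2k$.*
3. *For distributions $P,Q$, we have $|\mathrm{dist}(P)-\mathrm{dist}(Q)|\le d(P,Q)/2$.*

*Proof.* The distance $\|u-v\|_1$ is the integral over $z$ of the size of the symmetric difference of $\{u>z\}$ and $\{v>z\}$. This size is at least $|n_u(z)-n_v(z)|$, with equality for sorted vectors. For item 2, restrict both vectors to the union of their top-$k$ sets and apply item 1. Item 3 follows from label invariance. □

### 3.2 Proof Systems

A proof system for $(a,b)$-verification accepts the honest prover with probability at least $2/3$ if $\mathrm{dist}(D)\le a$. It accepts every prover with probability at most $1/3$ if $\mathrm{dist}(D)\ge b$. Cheating provers are unbounded and know $D$. Sample bounds are worst-case, and $t=\infty$ means that the honest prover also knows $D$.

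A *step vector* is a nonincreasing nonnegative vector, encoded by its distinct values and their multiplicities.

**Definition 3.2.** A step vector is *short* at accuracy $\sigma$ if its encoding has $\widetilde O(1/\sigma)$ bits.

Every distribution is within $d$-distance $\sigma$ of a short step distribution: drop the entries below $\sigma/(4N)$, keep $O(\log(2/\sigma))$ significant bits of the others, and normalize.

**Definition 3.3 (Decision condition).** $\mathcal P$ satisfies the decision condition if there are two algorithms, each given an accuracy $\sigma$, as follows.

- $\mathsf{Check}$ runs in time $\mathsf{poly}(\log N,1/\sigma)$. Given a string, it either rejects or outputs a step vector $v$ with $d(v,R)\le\sigma$ for some $R\in\mathcal P$.
- $\mathsf{Produce}$ runs in time $\widetilde O(N)\cdot\mathsf{poly}(1/\sigma)$. It is given $a$ and samples from $P$ with $\mathrm{dist}(P)\le a$. With probability $0.99$, it finds a string on which $\mathsf{Check}$ outputs $v$ with $d(P,v)\le2a+\sigma$.

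This follows from [HR23, Definition 6.5]. The string is their $\tau$-approximate histogram for small enough $\tau$. Rounding probabilities down to bucket endpoints gives a step vector within $O(\tau)$ of every distribution with that histogram.

## 4 Top-Mass Verification Protocol

### 4.1 The Protocol

The goal is to bound $L_D(k)$ from below for all $k$ at once.

> **Protocol 4.1.** *Input:* $\alpha\in(0,1)$. The honest prover holds distinct elements $z_1,\dots,z_m$. Put $n=\lceil\log N\rceil$, $\Lambda=n+10$ and $r=\lceil C_1\Lambda^3/\alpha^2\rceil$, for a large constant $C_1$.
>
> 1. V: send a $\Lambda$-wise independent hash $h:[N]\to\{0,1\}^n$, given by a random polynomial of degree below $\Lambda$ over $GF(2^n)$. Let $h_j$ denote its first $j$ bits. For each level $j=0,\dots,n$, send $r$ independent queries $y$. With probability $1/2$ a query is *real*: $y=h_j(x)$ for a fresh $x\sim D$. Otherwise it is a *decoy*: $y$ is uniform in $\{0,1\}^j$. The types and samples stay secret.
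> 2. P: answer each query with at most $\Lambda$ pairs (element, rank). The honest answer at level $j$ lists all $(z_a,a)$ with $a\le2^j$ and $h_j(z_a)=y$.
> 3. V: for $k\in[N]$, use level $j=\lceil\log k\rceil$. Let $X_{i,k}$ be the set of elements given rank at most $k$ in the $i$-th answer of that level. Put
> $$\ell(k)=\frac2r\,|\{\text{real }i:x_i\in X_{i,k}\}|,\qquad c(k)=\frac2r\sum_{\text{decoy }i}|X_{i,k}|.$$
> Reject if $c(k)>k/2^j+\alpha/3$ for some $k$. Otherwise output $\ell$.

**Lemma 4.2.** *The verifier draws $O(\log^4N/\alpha^2)$ samples. Its time and the communication are $\widetilde O(\alpha^{-2})$, and the honest prover's time is $\widetilde O(m+\alpha^{-2})$. Each of the following holds with probability at least $0.99$.*

- ***Completeness.*** *The honest prover is not rejected, and $\ell(k)\ge\sum_{a\le\min\{k,m\}}D(z_a)-\alpha$ for all $k$.*
- ***Soundness.*** *For any given prover, either the verifier rejects or $\ell(k)\le L_D(k)+\alpha$ for all $k$.*

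### 4.2 Proof of Lemma 4.2

**Completeness.** At level $j$, some hash value receives $\Lambda$ of the first $2^j$ elements with probability at most $2^j\binom{2^j}{\Lambda}2^{-j\Lambda}\le2^j/\Lambda!$. These bounds sum to at most $2^{-8}$.

Fix an $h$ with no such overflow. Then $\ell(k)$ and $c(k)$ are averages of $r$ independent variables in $[0,2\Lambda]$. Their means are $\sum_{a\le\min\{k,m\}}D(z_a)$ and $\min\{k,m\}/2^j$. Hoeffding's inequality and a union bound over $k$ give the claim.

**Complexity.** The prover builds one sorted table for each level. The functions $\ell$ and $c$ change only at listed ranks and between levels. So they have $\widetilde O(\alpha^{-2})$ steps, and it suffices to check the endpoints of the steps.

**Soundness.** Fix $k$, its level $j$, the hash, the queries at other levels and the prover's coins. Put $\lambda=D_k$, so that $\lambda2^j\le2$. Give an answer set $X$ the score

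$$Z(X)=2\cdot\mathbb 1[\text{real and }x\in X]-2\lambda2^j|X|\cdot\mathbb 1[\text{decoy}]\ \in[-4\Lambda,2].$$

First consider one query, answered by a rule $y\mapsto X(y)$. Let $X^*=\{x:x\in X(h_j(x))\}$. Since $|X^*|\le\sum_y|X(y)|$, the expected score is

$$D(X^*)-\lambda\sum_y|X(y)|\le\sum_x(D(x)-\lambda)_+=L_D(k)-\lambda k=:v.$$

The actual prover sees all $r$ queries before answering. Conditioned on the queries, however, its answers are fixed and the secrets of different queries are independent. For $\mu>0$, put $F(y)=\max_{|X|\le\Lambda}\mathbb E[e^{\mu Z(X)}\mid y]$. The scores $Z_i$ of the sets $X_{i,k}$ therefore satisfy

$$\mathbb E\,e^{\mu\sum_iZ_i}\le(\mathbb EF(y))^r\le\exp\left(r\mu v+r\mu^2(6\Lambda)^2/8\right).$$

The last step is Hoeffding's lemma, applied to the one-query rule that attains the maximum in $F$. Optimizing $\mu$, the average score exceeds $v+\alpha/3$ with probability at most $\exp(-r\alpha^2/(162\Lambda^2))\le0.01/N$.

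The average score equals $\ell(k)-\lambda2^jc(k)$. Outside the exceptional event, if the verifier does not reject, then

$$\ell(k)\le L_D(k)-\lambda k+\alpha/3+\lambda2^j\left(k/2^j+\alpha/3\right)\le L_D(k)+\alpha.$$

A union bound over $k$ finishes the proof. □

## 5 Collision Scoring Test

Fix an integer $M\in[N]$, and put

$$\theta=1/M,\qquad G=1+\ln(1+M),\qquad g(u)=\ln(1+Mu),\qquad\Phi(v)=\sum_xv(x)g(v(x)).$$

Since $g$ is concave, each tangent line bounds it from above. The prover chooses a tangent for each sample $x$, and the verifier evaluates it at an unbiased estimate of $D(x)$.

> **Protocol 5.1.** *Input:* $M$ and $\delta\in(0,1)$. The honest prover holds $\pi:[N]\to[0,1]$. Put $q=\lceil C_2(\sqrt M/\delta+G^2/\delta^2)\rceil$, for a large constant $C_2$.
>
> 1. V: send samples $x_1,\dots,x_q\sim D$.
> 2. P: send tags $u_1,\dots,u_q\in[0,1]$. The honest tags are $u_i=\pi(x_i)$.
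> 3. V: let $\widehat D$ be the empirical distribution of $q$ fresh samples. Output
> $$\widehat\Phi=\frac1q\sum_i\left(g(u_i)+g'(u_i)\big(\widehat D(x_i)-u_i\big)\right).$$

For the honest prover, define

$$R(x)=\frac{D(x)+\theta}{\pi(x)+\theta},\qquad\chi=\sum_x\frac{(D(x)-\pi(x))^2}{D(x)+\theta}.$$

**Lemma 5.2.** *Each of the following holds with probability at least $0.99$.*

- ***Completeness.*** *If $R(x)\in[1/2,2]$ for all $x$, the honest tags give $\widehat\Phi\le\Phi(D)+4\chi+\delta$.*
- ***Soundness.*** *For any given prover, $\widehat\Phi\ge\Phi(D)-\delta$.*

Both parts use the following variance bound.

**Claim 5.3.** *Let $w_1,\dots,w_q$ be functions of $(x_1,\dots,x_q)$ with $0\le w_i\le2g(D(x_i))/D(x_i)$. Then $\Xi=\frac1q\sum_iw_i(\widehat D(x_i)-D(x_i))$ satisfies $|\Xi|\le\delta/2$ with probability at least $0.995$.*

*Proof.* Let $c_x$ be the multiplicity of $x$ among the $x_i$, and let $f(x)=\frac1q\sum_{i:x_i=x}w_i$. Given the $x_i$, the variable $\Xi$ is the centered average of $f$ over $q$ fresh samples. Its conditional second moment is thus at most $\frac1q\sum_xD(x)f(x)^2$.

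Now use $\mathbb Ec_x^2\le qD(x)+q^2D(x)^2$ and $\ln^2(1+z)\le z$. Summing over the support of $D$,

$$\mathbb E\,\Xi^2\le\frac4{q^3}\sum_x\frac{g(D(x))^2}{D(x)}\,\mathbb Ec_x^2\le\frac{4M}{q^2}+\frac{4G^2}{q}.$$

Chebyshev's inequality gives the claim. □

Also by Chebyshev's inequality, an average of $q$ i.i.d. variables in $[0,G]$ is within $\delta/2$ of its mean with probability at least $0.995$.

### 5.1 Completeness of Protocol 5.1

Note that $g'(u)=1/(u+\theta)$, and that $g'(u)\le g(u)/u$ by concavity. So the weights $w_i=g'(\pi(x_i))=R(x_i)g'(D(x_i))$ satisfy Claim 5.3. With these weights,

$$\widehat\Phi=\frac1q\sum_i\psi(x_i)+\Xi,\qquad\text{where }\psi(x)=g(D(x))+R(x)-1-\ln R(x).$$

On $[1/2,2]$ we have $0\le R-1-\ln R\le(R-1)^2\le1$. Hence $\psi\in[0,G]$, and

$$\mathbb E\psi\le\Phi(D)+\sum_xD(x)\frac{(D(x)-\pi(x))^2}{(\pi(x)+\theta)^2}\le\Phi(D)+4\chi.$$

The two concentration bounds finish the proof.

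### 5.2 Soundness of Protocol 5.1

Fix the prover's coins. A cheating prover can inflate the variance by choosing steep tangents at heavy elements, so we truncate the slopes in the analysis. Put

$$a_i=g(u_i)-u_ig'(u_i)\ge0,\qquad w_i=\min\{g'(u_i),\ g(D(x_i))/D(x_i)\}.$$

Then $a_i+w_iD(x_i)\ge g(D(x_i))$. If the first term attains the minimum, this is the tangent inequality. Otherwise it follows from $a_i\ge0$. Since $\widehat D\ge0$,

$$\widehat\Phi\ge\frac1q\sum_i\left(a_i+w_i\widehat D(x_i)\right)\ge\frac1q\sum_ig(D(x_i))+\Xi.$$

The average on the right has mean $\Phi(D)$, and the two concentration bounds apply again. □

## 6 Full Protocol

### 6.1 Verifying the Largest Probabilities

**Theorem 6.1.** *Let $1\le M\le K\le N$ be integers and let $\gamma\in(0,1)$. There is a 2-message protocol in which the verifier either rejects or outputs a short step vector $p$. Each of the following holds with probability at least $0.97$.*

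- ***Completeness.*** *The honest prover is not rejected, and $d_K(p,D)\le\gamma$.*
- ***Soundness.*** *For any given prover, either the verifier rejects, or $d_M(p,D)\le\gamma$ and $L_D(k)\ge L_p(k)-\gamma$ for all $k\le K$.*

*The verifier draws $O(\sqrt M/\gamma^2+\log^6N/\gamma^4)$ samples. Its time and the communication are $\widetilde O(\sqrt M/\gamma^2+\gamma^{-4})$. The honest prover draws $O(K\log N/\gamma^2)$ samples and runs in time $\widetilde O(K/\gamma^2+\gamma^{-4})$.*

Let $\phi(u)=ug(u)$. For a step vector $p$, put $p_{N+1}=0$ and $\omega_k=\phi'(p_k)-\phi'(p_{k+1})$.

> **Protocol 6.2.** Put $\delta=\gamma^2/100$, $\alpha=\delta/G$ and $\tau=\gamma/40$.
>
> 1. P (locally): let $\widetilde D$ be the empirical distribution of $\lceil K\ln(200N)/\tau^2\rceil$ samples. Obtain $\pi$ by truncating each entry to $\lceil\log(1/\tau)\rceil+1$ significant bits. Let $z_1,\dots,z_m$ list the support of $\pi$ from heaviest to lightest, and let $p$ be $\pi$ sorted.
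> 2. V–P: run Protocols 4.1 and 5.1 in parallel, with independent randomness. The prover appends $p$ to its message.
> 3. V: reject if Protocol 4.1 rejects, or if $p$ is not a short step vector with sum at most 1.
> 4. V, **Test 1**: reject unless $\ell(k)\ge L_p(k)-\gamma/2$ for all $k\le K$.
> 5. V, **Test 2**: compute, with error at most $\delta$,
> $$\Delta=\widehat\Phi-\Phi(p)-\sum_k\omega_k\big(\ell(k)-L_p(k)\big).$$
> Reject if the result exceeds $9\delta$. Otherwise output $p$.

The honest $p$ has $O(\tau^{-1}\log(N/\tau))$ distinct values, so it is short. Both tests need only the endpoints of the steps of $p$ and $\ell$. The complexity bounds follow.

We record some facts about $\phi$. On $[0,1]$,

$$\phi'(u)=g(u)+\frac u{u+\theta},\qquad\frac1{u+\theta}\le\phi''(u)\le\frac2{u+\theta}.$$

Thus $\phi'(0)=0$, every $\omega_k$ is nonnegative, and $\sum_k\omega_k\le G$. By Taylor's theorem, the Bregman divergence $b(a,u)=\phi(a)-\phi(u)-\phi'(u)(a-u)$ satisfies

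$$\frac{(a-u)^2}{2(a+u+\theta)}\le b(a,u)\le\frac{(a-u)^2}{\min\{a,u\}+\theta}.\tag{1}$$

For any $v\in[0,1]^N$, sorted or not, summation by parts gives

$$\sum_ib(v(i),p_i)=\Phi(v)-\Phi(p)-\sum_k\omega_k\Big(\sum_{i\le k}v(i)-L_p(k)\Big).\tag{2}$$

#### 6.1.1 Completeness of Protocol 6.2

**Claim 6.3.** *With probability at least $0.99$, we have $\chi\le\delta$, and $|\pi(x)-D(x)|\le4\tau(D(x)+1/K)$ for all $x$.*

*Proof.* Bernoulli relative entropy satisfies $\mathrm{KL}(a\|a')\ge(\sqrt a-\sqrt{a'})^2$. By the Chernoff bound and a union bound, with probability $0.99$ every $x$ has $|\sqrt{\widetilde D(x)}-\sqrt{D(x)}|\le\tau/\sqrt K$. On this event, pointwise,

$$|\widetilde D-D|\le2\tau(D+1/K),\qquad\widetilde D\le2(D+1/K),\qquad(\widetilde D-D)^2\le\frac{2\tau^2}K(\widetilde D+D).$$

Truncation gives $|\pi-\widetilde D|\le\tau\widetilde D$, which proves the pointwise bound. Since $1/K\le\theta$,

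$$\chi\le2\sum_x\frac{(\widetilde D(x)-D(x))^2}{\theta}+2\tau^2\sum_x\frac{\widetilde D(x)^2}{D(x)+\theta}\le8\tau^2+4\tau^2\le\delta.\qquad\square$$

Assume this event. Then $R(x)\in[1/2,2]$ for all $x$, so we may also assume the completeness events of Lemmas 4.2 and 5.2.

On any set of at most $2K$ elements, $|\pi-D|$ sums to at most $12\tau=0.3\gamma$. Claim 3.1 gives $d_K(p,D)\le\gamma$. Also, $\ell(k)\ge L_p(k)-0.3\gamma-\alpha$ for $k\le K$, so Test 1 passes.

Extend $z_1,\dots,z_m$ to an ordering of $[N]$, and apply (2) with $v(i)=D(z_i)$. Since $\omega_k=0$ for $k>m$,

$$\Delta\le\sum_xb(D(x),\pi(x))+4\chi+\delta+G\alpha\le6\chi+2\delta\le8\delta.$$

Here (1) bounds the sum by $2\chi$. So Test 2 passes.

#### 6.1.2 Soundness of Protocol 6.2

Each sub-protocol remains sound, because the randomness of the other can be treated as part of the prover's coins. So with probability at least $0.98$, either the verifier rejects, or $\ell\le L_D+\alpha$ everywhere and $\widehat\Phi\ge\Phi(D)-\delta$. Neither inequality involves $p$, so it does not matter how the prover chose it.

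Suppose these inequalities hold and both tests pass. Test 1 gives $L_D(k)\ge L_p(k)-\gamma$ for $k\le K$. Applying (2) to $D$ in sorted order gives

$$\sum_ib(D_i,p_i)\le\Delta+\delta+G\alpha\le12\delta.$$

By (1) and the Cauchy–Schwarz inequality,

$$d_M(p,D)^2\le12\delta\sum_{i\le M}2(D_i+p_i+\theta)\le72\delta<\gamma^2.$$

This proves Theorem 6.1. □

### 6.2 From the Largest Probabilities to Label-Invariant Properties

**Definition 6.4.** Let $M\le K\le N$. The triple $(M,K,\gamma)$ is *separating* for $(\mathcal P,\varepsilon_c,\varepsilon_f)$ if no distributions $Y,D$ with $\mathrm{dist}(Y)\le\varepsilon_c$ and $\mathrm{dist}(D)\ge\varepsilon_f$ satisfy

$$d_M(Y,D)\le\gamma\qquad\text{and}\qquad L_D(k)\ge L_Y(k)-\gamma\ \text{ for all }k\le K.\tag{3}$$

If $(M,K,\gamma)$ is separating, then so is $(M,N,\gamma)$.

**Proposition 6.5.** *If $(M,K,\gamma)$ is separating, then $(\varepsilon_c,\varepsilon_f)$-verification has a 2-message proof system with error at most $0.1$ and with the sample and communication bounds of Theorem 6.1.*

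*Under the decision condition, the time bounds of Theorem 6.1 hold as well, with two additions. The verifier's time and the communication grow by an additive $\mathsf{poly}(\log N,1/\gamma)$. The prover must find a witness of that length, which takes no further samples and, if $K=N$, takes time $\widetilde O(N)\cdot\mathsf{poly}(1/\gamma)$.*

*Proof.* Run Protocol 6.2 with accuracy $\sigma=\gamma/7$. Accept if it outputs $p$ and some $Y$ with $\mathrm{dist}(Y)\le\varepsilon_c$ has $d_K(p,Y)\le\sigma$. This is a fixed predicate of $p$.

For completeness, take $Y=D$. For soundness, it is enough that acceptance yields such a $Y$ with $d_K(p,Y)\le6\sigma$. Together with the soundness guarantee of Theorem 6.1, this implies (3), so $\mathrm{dist}(D)<\varepsilon_f$.

For an efficient verifier, the prover appends a witness: a short step distribution $y$ and a string for $\mathsf{Check}$. In place of the predicate, the verifier requires that $\mathsf{Check}$ outputs some $v$ and that

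$$d_K(p,y)\le2\sigma,\qquad d(y,v)\le2\varepsilon_c+3\sigma.$$

These checks imply $\mathrm{dist}(y)\le\varepsilon_c+2\sigma$. Moving $y$ along the segment toward a nearest member of $\mathcal P$ gives $Y$ with $\mathrm{dist}(Y)\le\varepsilon_c$ and $d(y,Y)\le4\sigma$. Hence $d_K(p,Y)\le6\sigma$, as soundness requires.

In the honest case, take any short step distribution $y$ with $d_K(p,y)\le2\sigma$ and $d(y,D)\le2\sigma$. Rounding $D$ shows that one exists. Then $\mathrm{dist}(y)\le\varepsilon_c+\sigma$, so $\mathsf{Produce}$, run on simulated samples from $y$, supplies a valid string with probability $0.99$. Thus a witness exists, and exhaustive search finds one from $p$ alone. If $K=N$, the choice $y=p/\|p\|_1$ works and no search is needed. □

### 6.3 Examples

**Proof of Corollary 1.2.** By Claim 3.1, the triple $(N,N,\rho/2)$ is separating for every label-invariant property. Apply Proposition 6.5. □

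**Properties closed upward under majorization.** Suppose that every distribution majorizing a member of $\mathcal P$ lies in $\mathcal P$. Then $(1,N,\rho/2)$ is separating. Indeed, (3) gives $L_D\ge L_R-a$ for some $R\in\mathcal P$, where $a=\varepsilon_c+\rho/2$. Move mass $\min\{a,1-D_1\}$ from the lightest elements of $D$ to its heaviest element. The result has top-$k$ mass $\min\{1,L_D(k)+a\}$, so it majorizes $R$. Hence $\mathrm{dist}(D)\le a<\varepsilon_f$.

**The other examples.** The distances to support size at most $k$, to min-entropy at least $\log k$, and to being uniform on some $k$ elements are, respectively,

$$1-L_D(k),\qquad\sum_{i\le k}(D_i-1/k)_+,\qquad1-\sum_{i\le k}\min\{D_i,1/k\}.$$

Apply Theorem 6.1 with $K=k$ and $\gamma=\rho/3$. Take $M=1$ in the first case and $M=k$ in the other two. Accept if the formula, evaluated at $p$, is at most $\varepsilon_c+\rho/3$. No witness is needed.

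## 7 Optimality for Every Property

We now prove an approximate converse to Proposition 6.5. Throughout this section and Appendix A, $\gamma=\eta/10$ and $C$ is a sufficiently large absolute constant.

**Proposition 7.1.** *Under the hypothesis of Theorem 1.1, put $M=\min\{K,\lceil C(s^2+\eta^{-2})\rceil\}$. Then $(M,K,\gamma)$ is separating for $(\mathcal P,\varepsilon_c,\varepsilon_f)$.*

### 7.1 Random Weights

For a random nonnegative vector $W$, let $\overline W=W/\|W\|_1$, defined arbitrarily if $W=0$. The *$m$-counts* of $W$ are obtained by drawing $W$ and then drawing independent Poisson variables with means $100m\,W(x)$, for $x\in[N]$.

**Claim 7.2.** *Let $P,Q$ be distributions and $m\ge1$. Suppose that $\mathbb E\,d(W,P)$ and $\mathbb E\,d(W',Q)$ are at most $\gamma/400$, and that the $m$-counts of $W$ and $W'$ are within total variation distance $0.01$. Suppose an $m$-sample algorithm accepts $\overline W$ with probability at least $a$ whenever $d(\overline W,P)\le\gamma$. Then it accepts some $Q'$ with $d(Q',Q)\le\gamma$ with probability at least $a-0.03$.*

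*Proof.* Call $W$ good if $d(W,P)\le\gamma/2$, and similarly for $W'$ and $Q$. By Markov's inequality, each is good with probability at least $0.995$. A good $W$ has $|\|W\|_1-1|\le\gamma/2$, so $d(\overline W,P)\le\gamma$. The same holds for $W'$.

Given the counts, put the counted elements in random order and run the algorithm on the first $m$, rejecting if there are too few. Conditioned on the weights and the total count, these elements are i.i.d. from the normalized weights. For good weights, there are too few with probability below $0.001$.

This procedure accepts the counts of $W$ with probability at least $a-0.006$, and hence those of $W'$ with probability at least $a-0.016$. So for some good $W'$, the algorithm accepts $\overline{W'}$ with probability at least $a-0.022$. □

**Claim 7.3.** *Let $Q$ be a distribution with $Q\le1/M$ on a set $T$, and let $A$ be a doubly stochastic matrix indexed by $T$. Set $W=Q$ outside $T$. Independently for each $x\in T$, set $W(x)=Q(x')$, where $x'$ is chosen with probability $A_{xx'}$. Then $\mathbb E\,d(W,Q)\le M^{-1/2}$.*

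*Proof.* For $z\ge1/M$ we have $n_W(z)=n_Q(z)$. For smaller $z$, the count $n_W(z)$ is a sum of independent indicators. Its mean is $n_Q(z)$, because the columns of $A$ sum to 1. By Claim 3.1, Cauchy–Schwarz and $\int_0^\infty n_Q=1$,

$$\mathbb E\,d(W,Q)\le\int_0^{1/M}\sqrt{n_Q(z)}\,dz\le M^{-1/2}.\qquad\square$$

### 7.2 What Few Samples Cannot Detect

Call $(P,Q)$ an *$M$-light pair on $T$* if the two distributions agree outside $T$ and are both at most $1/M$ on $T$.

**Lemma 7.4.** *Let $M\ge C(s^2+\eta^{-2})$. Let $(P,Q)$ be an $M$-light pair on $T$ such that $Q|_T$ majorizes $P|_T$. If an $s$-sample algorithm accepts $P$ with probability at least $a$, then it accepts some $Q'$ with $d(Q',Q)\le\gamma$ with probability at least $a-0.03$.*

*Proof.* Write $P|_T=A\,Q|_T$ with $A$ doubly stochastic. Let $W=P$, and build $W'$ from $Q$ and $A$ as in Claim 7.3. Then $\mathbb E\,d(W',Q)\le\gamma/400$, and $\mathbb EW'(x)=P(x)$ for every $x$.

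A Poisson variable with mean $\lambda\le1$ is within total variation distance $\lambda^2$ of a Bernoulli variable with the same mean. A mixture of Bernoulli variables is determined by its mean. Since the coordinates are independent, the $s$-counts of $W$ and $W'$ are within distance

$$(100s)^2\sum_{x\in T}\left(P(x)^2+\mathbb EW'(x)^2\right)\le\frac{2(100s)^2}M\le0.01.$$

Apply Claim 7.2. □

**Lemma 7.5.** *Let $m\ge1$ and $K\ge C(m\log^2N/\eta+\eta^{-2})$, and let $(P,Q)$ be a $K$-light pair. Suppose an $m$-sample algorithm accepts every $P'$ with $d(P',P)\le\gamma$ with probability at least $a$. Then it accepts some $Q'$ with $d(Q',Q)\le\gamma$ with probability at least $a-0.03$.*

The proof is in Appendix A. The next lemma turns the approximate relation (3) into an exact one. Its construction is a capped version of the steepest approximation from majorization theory [HOS18].

**Lemma 7.6.** *Let $M<N$. Let $P,D$ be distributions with $d_M(P,D)\le\zeta$ and $L_D\ge L_P-\zeta$ on $[N]$. Let $T$ be the complement of a set of $M$ heaviest elements of $P$. Then there is a distribution $Q$ with $d(Q,D)\le6\zeta$ such that $(P,Q)$ is an $M$-light pair on $T$ and $Q|_T$ majorizes $P|_T$.*

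*Proof.* For $0\le k\le N-M$, let $F_D(k)=L_D(M+k)-L_D(M)$, and define $F_P$ in the same way. Put $\mu=P(T)$. The assumptions give $F_P-2\zeta\le F_D\le\mu+\zeta$. Define

$$f_0(k)=\min\{k/M,\ F_D(k)+2\zeta\},\qquad f(k)=\min\{f_0(k),\mu\}.$$

The function $f$ is concave and nondecreasing, with increments at most $1/M$. It satisfies $f\ge F_P$, $f(0)=0$ and $f(N-M)=\mu$. Let $Q$ equal $P$ outside $T$, and let its values on $T$ be the increments of $f$. It remains to bound $d(Q,D)$.

The increments of $F_D$ are at most $1/M$. So $f_0-F_D=\min\{k/M-F_D(k),2\zeta\}$ is nondecreasing, from $0$ to at most $2\zeta$. Likewise $f_0-f=(f_0-\mu)_+$ is nondecreasing, from $0$ to at most $3\zeta$. The increments of $f$ and $F_D$ therefore differ by at most $5\zeta$ in total. The other $M$ entries contribute at most $\zeta$. □

### 7.3 Proof of Proposition 7.1 and Theorem 1.1

Let $\Pi$ be the assumed proof system, and suppose that $Y,D$ violate Definition 6.4. If $M=N$, then $d(Y,D)\le\gamma<\rho$, contradicting Claim 3.1. So assume $M<N$.

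We will find $Q'$ with $d(Q',D)\le13\gamma$ on which some prover makes $\Pi$ accept with probability at least $0.6$. This contradicts the soundness of $\Pi$, because $\mathrm{dist}(Q')\ge\varepsilon_f-6.5\gamma>\varepsilon_f-\eta$.

Let $Y^\flat$ agree with $Y$ on its $K$ heaviest elements and spread the remaining mass evenly over the other elements. If $K=N$, then $Y^\flat=Y$. On $\{K,\dots,N\}$, the function $L_D-L_{Y^\flat}$ is concave. It is at least $-\gamma$ at $K$ and is zero at $N$. Together with (3), this gives

$$d_M(Y^\flat,D)\le\gamma\qquad\text{and}\qquad L_D\ge L_{Y^\flat}-\gamma\ \text{ on }[N].\tag{4}$$

If $K<N$, then $t$ is finite. In that case let $\mathcal A$ be the $(s+t)$-sample algorithm that simulates both honest parties of $\Pi$. By completeness, $\mathcal A$ accepts every distribution within $d$-distance $\gamma$ of $Y$ with probability at least $2/3$.

**Case 1: $M=K<N$.** Apply Lemma 7.6 to $Y^\flat$ and $D$. It gives $Q$ with $d(Q,D)\le6\gamma$ such that $(Y,Q)$ is a $K$-light pair. By Lemma 7.5, $\mathcal A$ accepts some $Q'$ with $d(Q',D)\le7\gamma$ with probability at least $0.63$. The honest strategy, run on samples from $Q'$, is the required prover.

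**Case 2: $M<K$.** We first find a distribution $P$ with $d(P,Y^\flat)\le\gamma$, and a prover strategy that is accepted on $P$ with probability at least $0.63$.

- If $K=N$, take $P=Y$ and the honest strategy for $Y$.
- If $K<N$, obtain $P$ by applying Lemma 7.5 to $\mathcal A$ and the $K$-light pair $(Y,Y^\flat)$. Take the honest strategy, with its samples generated internally from $P$.

Fix this strategy, whatever the verifier's input distribution may be. The verifier of $\Pi$, interacting with it, is then an $s$-sample algorithm.

By (4), $P$ and $D$ satisfy the hypothesis of Lemma 7.6 with $\zeta=2\gamma$. The resulting $Q$ has $d(Q,D)\le12\gamma$, and $(P,Q)$ satisfies the hypothesis of Lemma 7.4. So the same strategy is accepted with probability at least $0.6$ on some $Q'$ with $d(Q',D)\le13\gamma$. This proves Proposition 7.1. □

Theorem 1.1 follows from Propositions 7.1 and 6.5, since $\sqrt M=O(\min\{s,\sqrt K\}+1/\eta)$. For the variant with a quasi-linear-time prover, use the separating triple $(M,N,\gamma)$. Corollary 1.3 is the case $s=m$, $t=0$. □

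## A Moment Matching

We prove Lemma 7.5. Let $(P,Q)$ be a $K$-light pair on $T$. We may assume that $T$ is nonempty. For a uniform $x\in T$, let $U=P(x)$ and $V=Q(x)$. Both lie in $[0,1/K]$, and they have the same mean $\mu\le\min\{1/K,1/|T|\}$. Put

$$J=\lceil\log N\rceil+7,\qquad\beta=\gamma/1600,\qquad B=8J^2/\beta,\qquad I=[1/K,B/K].$$

The assumption on $K$ gives $K\ge200mB$ and $K^{-1/2}\le\gamma/800$.

**A small correcting measure.** For polynomials $f$ of degree below $J$, define $\Gamma(f)=\mathbb E[Uf(U)]-\mathbb E[Vf(V)]$. Suppose $|f|\le1$ on $I$, and let $H$ be the maximum of $|f|$ on $[0,B/K]$. Markov's inequality for polynomials gives $|f'|\le2J^2HK/B$ on that interval. So for $z\in[0,1/K]$,

$$|f(z)-f(1/K)|\le\beta H/4.$$

Hence $H\le1+\beta H/4$, so $H\le2$. Since $\Gamma$ vanishes on constants, $|\Gamma(f)|\le\beta\mu$.

By the Hahn–Banach and Riesz representation theorems, $\Gamma(f)=\int_If\,d\nu$ for a signed measure $\nu=\nu^+-\nu^-$ with $|\nu|(I)\le\beta\mu$. Put $\kappa^\pm(dz)=\nu^\pm(dz)/z$. Each $\kappa^\pm$ has mass at most $K\beta\mu\le\beta$ and first moment at most $\beta\mu$.

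**The weights.** Let $U'$ have law $(1-\beta)(\mathrm{law}(U)+\kappa^-)$, and let $V'$ have law $(1-\beta)(\mathrm{law}(V)+\kappa^+)$. In both cases place the missing probability at $0$. Taking $f(z)=z^{j-1}$ shows that $\mathbb E(U')^j=\mathbb E(V')^j$ for $1\le j\le J$.

Couple $U'$ to $U$ by copying $U$ with probability $1-\beta$, and otherwise drawing from the rest of the law of $U'$. Then $\mathbb E|U-U'|\le2\beta\mu$. The same holds for $V'$ and $V$.

Let $W$ and $W'$ equal $P$ outside $T$. On $T$, let their entries be i.i.d. copies of $U'$ and $V'$, respectively. The coupling and Claim 7.3, with the uniform matrix, give

$$\mathbb E\,d(W,P),\ \mathbb E\,d(W',Q)\ \le\ 2\beta\mu|T|+K^{-1/2}\le\gamma/400.$$

**The counts.** The rates $X=100mU'$ and $X'=100mV'$ lie in $[0,1/2]$ and have the same first $J$ moments. Expand $e^{-X}X^k/k!=\sum_j(-1)^jX^{k+j}/(k!\,j!)$. For one coordinate, the two count distributions are then within total variation distance

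$$\frac12\sum_{r>J}\frac{2^r}{r!}\left|\mathbb EX^r-\mathbb E(X')^r\right|\le\frac12\sum_{r>J}\frac1{r!}\le2^{-J}.$$

By independence, the $m$-counts of $W$ and $W'$ are within distance $N2^{-J}\le0.01$. Claim 7.2 completes the proof. □
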